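\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KLP}{\mathrm{KL}_{\mathcal P}}
\newcommand{\KLres}{\mathrm{KL}_{\mathrm{res}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\DP}{\mathcal{DP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tR}{\widetilde R}
\newcommand{\tV}{\widetilde V}

\title{PAC-Bayes Certificates for Dirichlet Process Posteriors\\ without the Partition Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

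\begin{document}
\maketitle

\begin{abstract}
Running a learning algorithm on a draw from a Dirichlet process posterior gives a randomized predictor. \citet{vash} states a certificate for this predictor whose complexity is the divergence $\KLP$ between posterior and prior on a partition with $K$ cells. That statement is false for general algorithms, because it omits a residual divergence coming from inside the cells. We prove a certificate for every measurable algorithm that keeps the residual and eliminates $\KLP$. It reweights the training losses by explicit leave-one-out weights and holds no data out. For algorithms that use only the cell masses, where the earlier argument is valid, the residual is zero. Our certificate then exceeds the true risk $R$ by $O(\sqrt{R\ln(n/\delta)/n}+(K_S+\ln(n/\delta))/n)$, where the statistic $K_S$ counts sparsely occupied cells and is at most $\min\{K,13(\KLP+1)\}$. The earlier partition terms $\sqrt{\KLP/n}$ and $\sqrt{K/n}$ are thus squared in the worst case, and become exponentially small when the cells are well populated. For a single posterior draw, prior mass $a\neq1$ per cell and $L=\ln(1/\delta)\in[\ln n,n]$, we show that the minimax slack of a certificate has order $\sqrt{L/n}+L^{a/(1+a)}\min(K,n)^{1/(1+a)}/n$, and that ours attains it.
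\end{abstract}

\section{Introduction}

PAC-Bayes bounds \citep{mcallester,maurer} certify a randomized predictor through its training error and its divergence from a prior. When the prior is placed on the weights of a large network, this divergence can be enormous. \citet{vash} proposes to place a Dirichlet process (DP) prior on the data distribution, and to obtain the predictor by applying a learning algorithm $\cA$ to a posterior draw. The main theorem of that paper asserts that, for every measurable $\cA$ and every finite partition $\mathcal P$ of the data space, the resulting distribution $\pi_n$ satisfies
\begin{equation}\label{eq:claimed}
\kl\big(\hat R_S(\pi_n)\,\|\,R(\pi_n)\big)\le\frac{\KLP+\ln(2\sqrt n/\delta)}{n}
\end{equation}
with probability at least $1-\delta$. Here $\KLP$ is the divergence between the posterior and prior laws of the $K$ cell masses. It does not involve the number of parameters.

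\paragraph{Two Limitations of the Partition Certificate.}
\begin{enumerate}
\item \textbf{Validity.} Data processing justifies \eqref{eq:claimed} when $\cA$ sees only the cell masses. An algorithm that looks inside the cells incurs a further divergence $\KLres$, and without this term the inequality fails.
\item \textbf{Rate.} Where \eqref{eq:claimed} is valid, it leaves a gap of order $\sqrt{\KLP/n}$. For a fixed partition whose cells have positive probability, $\KLP\sim\frac{K-1}{2}\ln n$. Sharp multinomial inequalities \citep{cohen} remove the logarithm and adapt to the counts, but still give $\sqrt{K/n}$ when the counts are balanced.
\end{enumerate}

\paragraph{Core Idea: Conditioning on the Cell Masses.}
A posterior draw reveals only a noisy version of the cell counts. We condition on this noisy version and use the randomness left in the sample to estimate the risk. The conditional law of the sample is biased, but an explicit weight on each point removes the bias exactly under Poisson sampling. We show that the weighted sample also concentrates much as an independent test set would, however many cells there are. The partition costs something only where the weights must be truncated, and that happens mainly in cells holding very few points.

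\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Informal Statement of the Main Result (Theorem~\ref{thm:main}).}
\emph{For every measurable algorithm and every fixed partition there is an explicit certificate $U$ such that, with probability at least $1-\delta$,
\[
0\le U-R(\pi_n)\lesssim\sqrt{R(\pi_n)\,\frac{\KLres+\ln(n/\delta)}{n}}+\frac{\KLres+\ln(n/\delta)+K_S}{n},
\qquad K_S=\sum_{k=1}^K\frac{n_k}{2^{\,a_k+n_k-1}}.
\]
Here $n_k$ and $a_k$ are the count and the prior mass of cell $k$. If the algorithm uses only the cell masses, then $\KLres=0$.}}}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A counterexample.} Inequality \eqref{eq:claimed} can fail with probability one (Proposition~\ref{prop:false}).
\item \textbf{A conditional PAC-Bayes inequality.} The prior may depend arbitrarily on the drawn cell masses, with no divergence paid for that dependence (Theorem~\ref{thm:conditional}).
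\item \textbf{A squared partition term.} The certificate is tight up to a partition term $K_S/n$. On every sample this is at most $K/n$ and at most $13(\KLP+1)/n$ (Proposition~\ref{prop:compare} and Theorem~\ref{thm:main}).
\item \textbf{Optimality.} We find the minimax slack for one posterior draw, which changes behavior at prior mass one per cell (Theorem~\ref{thm:minimax}). For the averaged risk and small total prior mass, a term $K/n$ is necessary even when the algorithm is known (Theorem~\ref{thm:known}).
\end{enumerate}

\section{Formal Setting and the Failure of the Partition Certificate}

\subsection{Statistical Learning Setup}
Let $\cZ$ and $\Theta$ be standard Borel spaces and let $S=(z_1,\dots,z_n)\sim\cD^n$. Write $\ell(\theta,z)$ for the loss of parameter $\theta$ at $z$. Put $R(\theta)=\E_{z\sim\cD}\ell(\theta,z)$ and $\hat R_S(\theta)=\frac1n\sum_i\ell(\theta,z_i)$, and extend both to distributions on $\Theta$ by averaging. The binary relative entropy is denoted by $\kl$.

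The prior is $\cQ_0=\DP(\alpha F_0)$, where $\alpha>0$ and $F_0$ is a probability measure. The posterior is $\cQ_n=\DP(\alpha F_0+\sum_i\delta_{z_i})$ \citep{ferguson}. An algorithm $\cA$ maps probability measures on $\cZ$ to $\Theta$, and $\pi_0,\pi_n$ are the laws of $\cA(P)$ under $P\sim\cQ_0$ and $P\sim\cQ_n$.

\begin{assumption}\label{ass}
The loss is jointly measurable with values in $[0,1]$, and $\cA$ is measurable. The algorithm, the prior and the measurable partition $\mathcal P=\{A_1,\dots,A_K\}$ are fixed before $S$ is drawn. Each $a_k=\alpha F_0(A_k)$ is positive.
\end{assumption}

This assumption is in force throughout. With $n_k=\#\{i:z_i\in A_k\}$, the partition divergence is
\[
\KLP=\KL\big(\mathrm{Dir}(a_1+n_1,\dots,a_K+n_K)\,\|\,\mathrm{Dir}(a_1,\dots,a_K)\big).
\]

\subsection{Why the Partition Divergence Does Not Suffice}
The classical bound \citep{maurer} is \eqref{eq:claimed} with $\KL(\pi_n\|\pi_0)$ in place of $\KLP$. Data processing bounds each of these two quantities by $\KL(\cQ_n\|\cQ_0)$, but does not compare them with each other. Moreover, $\KL(\cQ_n\|\cQ_0)=\infty$ for atomless $F_0$, since a posterior draw has an atom at $z_1$ and a prior draw does not.

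\begin{proposition}[Counterexample]\label{prop:false}
Consider binary classification with the zero-one loss. Fix $\alpha$, an atomless $F_0$, a partition and $\delta$. For every sufficiently large $n$ there are a distribution and a measurable algorithm for which \eqref{eq:claimed} fails with probability one.
\end{proposition}

The algorithm reads the training points off the atoms of $P$ and memorizes them. This refutes Theorem~4 of \citet{vash} as stated. All proofs are in Appendix~\ref{app}.

\section{Cell Masses and Leave-One-Out Weights}

\subsection{The Residual Divergence}
Given $S$, draw independent variables $G_k\sim\mathrm{Gamma}(a_k+n_k,1)$, and let $W_k=G_k/\sum_jG_j$. Independently of these and of each other, draw
\[
P_k\sim\DP\Big(\alpha F_0|_{A_k}+\sum_{i:z_i\in A_k}\delta_{z_i}\Big),\qquad P_k^0\sim\DP(\alpha F_0|_{A_k}).
\]
By self-similarity of the DP \citep[Chapter~4]{ghosal}, $\sum_kW_kP_k$ has law $\cQ_n$.

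\begin{definition}\label{def:res}
Given $(S,G)$, let $\rho^{\cA}_G$ be the law of $\cA(\sum_kW_kP_k)$, and let $\nu^{\cA}_G$ be the law of $\cA(\sum_kW_kP^0_k)$. The \emph{residual divergence} is
\[
\KLres=\E\big[\KL(\rho_G^{\cA}\,\|\,\nu_G^{\cA})\mid S\big].
\]
We call $\cA$ a \emph{histogram algorithm} if $\cA(P)$ depends only on $(P(A_k))_{k\le K}$.
\end{definition}

The kernel $\nu^{\cA}_G$ depends on the data only through $G$, and averaging $\rho^{\cA}_G$ over $G$ gives $\pi_n$. The chain rule for the pair $(W,\theta)$ yields
\begin{equation}\label{eq:chain}
\KL(\pi_n\|\pi_0)\le\KLP+\KLres .
\end{equation}
Adding $\KLres$ to the numerator of \eqref{eq:claimed} therefore repairs it. Our aim is to remove the other term.

Histogram algorithms have $\KLres=0$. An example is to train a network of any size, by any method, on $\sum_kW_kF_0(\cdot\mid A_k)$ or on weighted cell prototypes. Its loss may vary arbitrarily within cells.

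\subsection{The Reweighted Training Error}
Fix $0<\lambda\le1/36$. For $z_i\in A_k$ define
\[
u_i=\frac{a_k+n_k-1}{G_k},\qquad \bar u_i=\min\Big\{u_i,\frac1{6\lambda}\Big\}.
\]
The weight $u_i$ is the density of the law of $G$ with $z_i$ deleted, relative to its law given the whole sample. In particular $\E[u_i\mid S]=1$. Such ratios are the basis of importance-sampling cross-validation \citep{gelfand}. Set
\begin{equation}\label{eq:stats}
\tR_\lambda(\theta,G)=\frac1n\sum_i\bar u_i\,\ell(\theta,z_i),\qquad
\tV_\lambda(\theta,G)=\frac1n\sum_i\bar u_i^2\,\ell(\theta,z_i),\qquad
Y_\lambda=\sum_kn_k(18\lambda)^{a_k+n_k-1}.
\end{equation}
Finally, let $K_S=Y_{1/36}=\sum_kn_k2^{-(a_k+n_k-1)}$, so that $Y_\lambda\le K_S$.

\section{PAC-Bayes Theory without the Partition Divergence}

\subsection{Exponential Moments in One Cell}
For a measure $\mu$, write $\mu(f)=\int f\,d\mu$.

\begin{lemma}[One-Cell Inequalities]\label{lem:cell}
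Let $\eta$ be a Poisson process with finite intensity measure $\mu$, and let $N$ be its number of points. Given $\eta$, let $G\sim\mathrm{Gamma}(a+N,1)$, where $a>0$. For $0<\lambda\le1/36$ put
\[
\bar u=\min\Big\{\frac{a+N-1}{G},\frac1{6\lambda}\Big\},\qquad y=N(18\lambda)^{a+N-1}.
\]
There is a function $B$ with $\E B(G)\le e^{\lambda\E y}$ such that, for every $g>0$ and every measurable $f$ with values in $[0,1]$,
\begin{align}
\E\big[\exp\{(\lambda\bar u-\lambda^2\bar u^2)\eta(f)-\lambda\mu(f)\}\mid G=g\big]&\le1,\label{eq:cell1}\\
\E\big[\exp\{\lambda\mu(f)-(\lambda\bar u+2\lambda^2\bar u^2)\eta(f)\}\mid G=g\big]&\le B(g).\label{eq:cell2}
\end{align}
\end{lemma}

Deleting a point changes the weights of all $N-1$ other points in its cell. Each changes by a fraction at most $1/(a+N-1)$, so together they have about the effect of one point. The proof turns this into differential inequalities for the two moments. Because $B$ does not depend on $f$, the loss function can be selected after all the cell masses are seen.

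\subsection{A Conditional PAC-Bayes Inequality}
For a Markov kernel $\rho$ from $(0,\infty)^K$ to $\Theta$, let $R(\rho)$, $\tR_\lambda(\rho)$ and $\tV_\lambda(\rho)$ denote averages over $G$ given $S$ and over $\theta\sim\rho_G$. For a second kernel $\nu$, let $\KL(\rho\|\nu)=\E[\KL(\rho_G\|\nu_G)\mid S]$.

\begin{theorem}[Conditional PAC-Bayes Inequality]\label{thm:conditional}
Fix a kernel $\nu$, $0<\lambda\le1/36$ and $\delta\in(0,1)$, and let $\Lambda=\ln(9\sqrt n/\delta)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$ over $S$, every kernel $\rho$ satisfies
\begin{equation}\label{eq:conditional}
\big|R(\rho)-\tR_\lambda(\rho)\big|\le\Delta_\lambda(\rho):=2\lambda\tV_\lambda(\rho)+\frac{\KL(\rho\|\nu)+\Lambda}{\lambda n}+\frac{2(Y_\lambda+\Lambda)}{n}.
\end{equation}
\item[(ii)] With probability at least $1-\delta$ over $(S,G)$, the same inequality holds for every $\rho$ when each average over $G$ is replaced by its value at the drawn $G$.
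\end{enumerate}
\end{theorem}

For a histogram algorithm, take $\rho_G=\nu_G$ to be the point mass at its output. Part (ii) then certifies the trained network from one training run, with no divergence term and no Monte Carlo approximation. One may also center $\nu_G$ at that network and fine-tune $\rho_G$ on the whole raw sample.

\subsection{The Main Certificate}
We first compare $K_S$ with the earlier complexity terms.

\begin{proposition}[Comparison of Complexities]\label{prop:compare}
For every sample,
\[
K_S\le\#\{k:n_k>0\}\le\min(K,n)\qquad\text{and}\qquad K_S\le13\,(\KLP+1).
\]
\end{proposition}

\begin{theorem}[Reweighted DP Certificate]\label{thm:main}
Let $\cA$ be any measurable algorithm and let $\delta\in(0,1)$. Form $\Delta_\lambda$ as in \eqref{eq:conditional}, with $\nu=\nu^{\cA}$ and with $\Lambda=\ln(18n/\delta)$. Define
\[
U=\min\Big\{\tR_\lambda(\rho^{\cA})+\Delta_\lambda(\rho^{\cA}):\ \lambda=\frac{2^{-j}}{36},\ j=0,\dots,\lfloor\log_2n\rfloor\Big\},
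\qquad c=\frac{\KLres+\Lambda}{n}.
\]
With probability at least $1-\delta$, whenever $\KLres<\infty$,
\begin{equation}\label{eq:main}
R(\pi_n)\le U\le R(\pi_n)+26\sqrt{R(\pi_n)\,c}+114\,c+\frac{7K_S}{n}.
\end{equation}
For histogram algorithms $c=\ln(18n/\delta)/n$, whatever the dimension of $\Theta$.
\end{theorem}

The first inequality in \eqref{eq:main} is the certificate. The second compares it with the true risk, and so with any other valid certificate. In particular, reweighting does not hide a cost of order $\sqrt{K/n}$ inside $\tR_\lambda$.

\section{The Role of the Partition and Optimality}

\paragraph{The Choice of $K$.}
For histogram algorithms and fixed $\delta$, the slack in \eqref{eq:main} is $O(\sqrt{\ln n/n})$ for all $K\le\sqrt n$. It has the same order for any $K$ if every occupied cell holds at least $\log_2n$ points, because then $K_S\le2$. For data on a $d^*$-dimensional manifold, \citet{vash} chooses $K\asymp n^{d^*/(d^*+2)}$ and obtains the penalty $O(n^{-1/(d^*+2)}\sqrt{\ln n})$. For a histogram algorithm on that partition, our slack is
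\[
O\big(n^{-2/(d^*+2)}+\sqrt{\ln n/n}\big),
\]
and no Lipschitz assumption is needed.

\paragraph{The Minimax Slack for One Draw.}
For the lower bounds we use the \emph{finite model}. Here $\cZ=[K]$, the cells are singletons, and $a_k=a$ for all $k$. Parameters are subsets $F\subseteq[K]$, with $\ell(F,k)=\one\{k\in F\}$. Every algorithm in this model is a histogram algorithm.

A \emph{single-draw certificate} is a measurable function $U(S,G,\theta)$ such that $\Pr(R(\theta)>U)\le\delta$ for every $\cD$ and every histogram algorithm, where $\theta$ is the output on the drawn cell masses. Its \emph{slack} is $\sup_{\cD,\cA}\E(U-R(\theta))_+$.

\begin{theorem}[Minimax Slack]\label{thm:minimax}
Let $K\ge2$, $n\ge4$, $a>0$ and $L=\ln(1/\delta)\in[\ln n,n]$. Put
\[
r_a=\sqrt{\frac Ln}+\frac{L^{a/(1+a)}\min(K,n)^{1/(1+a)}}{n}.
\]
\begin{enumerate}
\item[(i)] If $a\ne1$ and all $a_k\ge a$, Theorem~\ref{thm:conditional}(ii) gives a single-draw certificate with slack at most $C_ar_a$. The constant $C_a$ depends only on $a$, and is bounded on $\{|a-1|\ge1/2\}$. For $a=1$ the slack is $O(r_1\sqrt{\ln n})$.
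\item[(ii)] In the finite model, every single-draw certificate has slack at least $c_0r_a$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

For $a>1$ the optimal slack is of order $\sqrt{L/n}$ for every $K$, including $K\gg n$. For the Jeffreys prior $a=1/2$ and $K\ge n$, it is of order $(L/n)^{1/3}$. As $a\to0$, the second term tends to $\min(K,n)/n$.

\paragraph{A Known Algorithm and the Averaged Risk.}
Theorem~\ref{thm:main} concerns $R(\pi_n)$, and a certificate for this quantity could use the full description of $\cA$. The linear partition term remains necessary when $\alpha$ is small.

\begin{theorem}[Necessity of the Linear Term]\label{thm:known}
In the finite model, let $n\ge160$, $\delta\le1/n$ and
\[
m=\Big\lfloor\min\Big\{\frac{K-1}{2},\ \frac n{16},\ \frac{1}{200\,a\ln n}\Big\}\Big\rfloor .
\]
There is one algorithm with the following property. If $U(S)$ satisfies $\Pr(R(\pi_n)>U(S))\le\delta$ for all $\cD$, then $\E(U(S)-R(\pi_n))_+\ge c_1m/n$ for some $\cD$, where $c_1>0$ is an absolute constant.
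\end{theorem}

Since $\alpha=aK$, this bound has order $K/(n(1+\alpha\ln n))$ when $K\le n$ and $m\ge1$. It matches $K/n$ for $\alpha\le1/\ln n$, and is within a factor of order $\ln n$ for fixed $\alpha$.

\section{Numerical Comparison}\label{sec:numbers}

We evaluate the bounds numerically; no networks are trained. For a histogram algorithm and $n\ge648\Lambda$, the choice $\lambda=\sqrt{\Lambda/(2n)}$ in Theorem~\ref{thm:conditional}(i) gives, on every sample,
\begin{equation}\label{eq:numeric}
\Delta_\lambda\le\sqrt{\frac{8\Lambda}{n}}+\frac{8K/3+2\Lambda}{n}.
\end{equation}
Appendix~\ref{app:numeric} contains the calculation. The MNIST experiment of \citet{vash} has $n=60{,}000$, $K=256$ and $\delta=0.05$, and adds $8.7$ percentage points to the training error. At these values, \eqref{eq:numeric} adds less than $5$ points to the reweighted error. If each occupied cell holds at least five points, $\lambda=1/125$ gives less than $4.5$ points for any $K$. With $12{,}000$ cells of five points each, the term $\sum_k\sqrt{n_k}/n$ of \citet{cohen} exceeds $44$ points.

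These figures apply to histogram algorithms. The networks in the MNIST experiment were trained on the images themselves, so the figures do not certify them.

\section{Discussion and Related Work}

\begin{table}[h]
\centering
\caption{Dependence on the partition, up to constants. Here $T$ is the number of occupied cells. The first four rows use the ordinary training error, and the last uses the reweighted error.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Algorithms & Partition term\\
\midrule
\citet{xu} & robust & $\sqrt{K/n}$\\
\citet{kawaguchi} & robust & $\sqrt{T\ln(2K/\delta)/n}$\\
\citet{cohen} & robust or histogram & $\sum_k\sqrt{n_k}/n$\\
\citet{vash}, repaired by \eqref{eq:chain} & all, paying $\KLres$ & $\sqrt{\KLP/n}$\\
Theorem~\ref{thm:main} & all, paying $\KLres$ & $\sum_kn_k2^{-(a_k+n_k)}/n\le T/n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with Partition Bounds.}
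The first three rows of Table~\ref{tab} control the deviations of the empirical cell frequencies. This suffices for robust algorithms, whose loss is nearly constant on cells. It also suffices for histogram algorithms, by Hoeffding's inequality conditionally on the cell of each point. \citet{cohen} show that their term gives the correct order of the total variation error, so a sharper multinomial inequality cannot produce our rate. When all counts equal $n/K$, their term is $\sqrt{K/n}$, while $K_S/n\le2^{1-n/K}$.

\paragraph{Comparison with Data-Dependent Priors.}
\citet{dziugaite} allow an $\varepsilon$-differentially private prior, at the cost of a term $\varepsilon^2/2$ in the $\kl$ bound. Theorem~\ref{thm:conditional} needs no privacy: the ratios $u_i$ are unbounded and can have infinite variance. A held-out sample also gives a partition-free certificate, but for a predictor trained without that sample. We certify $\pi_n$ itself.

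\paragraph{Connection to Cross-Validation and Selective Inference.}
Leave-one-out importance weights are due to \citet{gelfand}, and \citet{ionides} studies truncation of importance weights. Existing analyses of leave-one-out estimates include fixed-model asymptotics \citep{watanabe} and bounds under stability assumptions \citep{lei}. Conditioning on a noisy copy of the data is the idea behind randomized selective inference \citep{tian} and data fission \citep{leiner}. \citet{gribelyuk} use weights to correct conditional bias in adaptive data analysis. Our contribution is the finite-sample inequality for the Dirichlet posterior, uniform over algorithms, together with its optimal dependence on $K$ and $a$.

\paragraph{Origins of the Proof Techniques.}
Identity \eqref{eq:gnz} below is an instance of the Georgii--Nguyen--Zessin formula, and our weighted sum is an inverse-intensity residual in the sense of \citet{baddeley}. Deriving a differential inequality from such an identity follows Stein's method for concentration \citep{chatterjee,ghosh}. Logarithmic smoothing of weights appears in \citet{sakhi}. The term $Y_\lambda/n$ plays the role of the missing-mass estimate of \citet{good}. \citet{gastpar} prove that uniformly tight bounds are impossible in overparameterized settings. Our lower bounds adapt their use of algorithms tailored to the distribution, and of linear functions over finite fields, to the noisy Dirichlet draw.

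\section{Conclusion and Open Questions}

Of the two terms in \eqref{eq:chain}, the residual divergence cannot be dropped, while the partition divergence can be removed by reweighting. What remains of the partition is a count of sparsely occupied cells, divided by $n$.

\paragraph{Limitations.}
\begin{enumerate}
\item \textbf{Training on raw data.} The residual divergence can be large, infinite or hard to compute. Proposition~\ref{prop:false} shows that measurability alone cannot ensure generalization.
\item \textbf{Constants.} We require $\lambda\le1/36$ and have not optimized constants. The classical bound can be better when $K$ is very small or $\KLres$ dominates.
\item \textbf{Confidence.} Poissonization introduces a term $\ln\sqrt n$, as in \eqref{eq:claimed}. For this reason the rates in Theorem~\ref{thm:minimax} are matched only for $\delta\le1/n$.
\end{enumerate}

\paragraph{Open Questions.}
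We do not know the exact rate at $a=1$, or the optimal dependence on large $\alpha$ for the averaged risk of a known algorithm. It would also be useful to extend Lemma~\ref{lem:cell} to nested partitions.

\appendix
\section{Complete Proofs}\label{app}

Let $X_b$ denote a $\mathrm{Gamma}(b,1)$ variable, with density $\gamma_b(g)=g^{b-1}e^{-g}/\Gamma(b)$. We use two elementary facts:
\begin{equation}\label{eq:gamma}
\frac bg\,\gamma_{b+1}(g)=\gamma_b(g),\qquad \Pr(X_b\le rb)\le(er)^b\quad(0<r\le1).
\end{equation}
The second follows from Markov's inequality and $\E e^{-tX_b}=(1+t)^{-b}$ at $t=1/r-1$. The first implies that, for $z_i\in A_k$, $b=a_k+n_k-1$ and measurable $\varphi\ge0$,
\begin{equation}\label{eq:tilt}
\E[u_i\,\varphi(u_i)\mid S]=\E\,\varphi(b/X_b).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:false} (Counterexample)}
The cell $A_1$ is infinite, since $F_0$ is atomless and $F_0(A_1)>0$. Choose $2n$ points $(x_j,y_j)\in A_1$ with distinct inputs, and let $\cD$ be uniform on them. Define $\theta=\cA(P)\in\{0,1\}^{2n}$ by
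\[
\theta_j=\one\{P(\{(x_j,y_j)\})>0\}.
\]
This map is Borel. The classifier with parameter $\theta$ predicts $y_j$ at $x_j$ if $\theta_j=1$, and the opposite label if $\theta_j=0$. Elsewhere it predicts a fixed label.

Under $\cQ_n$, almost surely $\theta_j=1$ exactly for the observed points. Thus $\hat R_S(\pi_n)=0$ and $R(\pi_n)\ge1/2$, so the left side of \eqref{eq:claimed} is at least $\ln2$. All observations lie in $A_1$. Since the digamma function $\psi$ is increasing,
\[
\KLP=\sum_{j=0}^{n-1}\ln\frac{\alpha+j}{a_1+j}+n\big(\psi(a_1+n)-\psi(\alpha+n)\big)\le\sum_{j=0}^{n-1}\frac{\alpha}{a_1+j}=O(\ln n).
\]
The right side of \eqref{eq:claimed} therefore tends to zero.\qed

\subsection{Proof of Lemma~\ref{lem:cell} (One-Cell Inequalities)}

\paragraph{Step 1: A conditional identity.}
Write $\E_g$ for expectation given $G=g$. The conditional law of $\eta$ has density proportional to $\gamma_{a+N}(g)$ with respect to its Poisson law. In particular, $\Pr_g(N=j)$ is proportional to $(g\mu(1))^j/(j!\,\Gamma(a+j))$, so $N$ has all exponential moments.

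Put $v_j=(a+j-1)/g$ and $\bar v_j=\min\{v_j,1/(6\lambda)\}$ for $j\ge1$. The Mecke equation \citep[Chapter~4]{last} states that, for measurable $F\ge0$,
\[
\E\sum_{z\in\eta}F(z,\eta-\delta_z)=\int\E F(z,\eta)\,\mu(dz).
\]
Sums over $\eta$ count multiplicities. By \eqref{eq:gamma}, $v_N\gamma_{a+N}(g)=\gamma_{a+N-1}(g)$ for $N\ge1$. Applying the Mecke equation to $F(z,\eta)\gamma_{a+\eta(1)}(g)$ and normalizing gives
\begin{equation}\label{eq:gnz}
\E_g\sum_{z\in\eta}v_N\,F(z,\eta-\delta_z)=\int\E_gF(z,\eta)\,\mu(dz).
\end{equation}

\paragraph{Step 2: Deleting one point.}
Let $h$ be increasing and differentiable with $h(0)=0$. For $0\le s\le\lambda$ define $H_s(\eta)=h(s\bar v_N)\,\eta(f)$, with $H_s=0$ on the empty configuration. Let $z\in\eta$, and put $x=s\bar v_N\in[0,1/6]$ and $b=a+N-1$. If $N\ge2$, then $s\bar v_{N-1}\ge(1-1/b)x$. Hence
\[
H_s(\eta)-H_s(\eta-\delta_z)\le h(x)+(N-1)\big[h(x)-h((1-1/b)x)\big].
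\]
If $N=1$, the difference is at most $h(x)$. The bracket is at most $h(x)/b$ for concave $h$, and at most $xh'(x)/b$ for convex $h$. Since $N-1\le b$,
\begin{equation}\label{eq:increment}
H_s(\eta)-H_s(\eta-\delta_z)\le
\begin{cases}2h(x),&h\text{ concave},\\ h(x)+xh'(x),&h\text{ convex}.\end{cases}
\end{equation}
For the two choices of $h$ below, $H_s$ and $\partial_sH_s$ are bounded by constant multiples of $N$, uniformly in $s$. We may therefore differentiate under $\E_g$.

\paragraph{Step 3: Proof of \eqref{eq:cell1}.}
Take $h(x)=\frac12\ln(1+2x)$ and $\Phi(s)=\E_ge^{H_s}$. By \eqref{eq:increment}, $e^{H_s(\eta)}\le(1+2x)e^{H_s(\eta-\delta_z)}$. Therefore
\[
\partial_se^{H_s(\eta)}=\sum_{z\in\eta}\frac{\bar v_Nf(z)}{1+2x}\,e^{H_s(\eta)}\le\sum_{z\in\eta}v_Nf(z)\,e^{H_s(\eta-\delta_z)}.
\]
Identity \eqref{eq:gnz} gives $\Phi'\le\mu(f)\Phi$. As $\Phi(0)=1$, we obtain $\Phi(\lambda)\le e^{\lambda\mu(f)}$. Now \eqref{eq:cell1} follows from $h(x)\ge x-x^2$.

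\paragraph{Step 4: Proof of \eqref{eq:cell2}.}
Take $h(x)=x+2x^2$ and $\Phi(s)=\E_ge^{-H_s}$. On $[0,1/6]$,
\[
h(x)+xh'(x)=2x+6x^2\le\ln(1+4x).
\]
Indeed, the right side minus the left is concave, vanishes at $0$, and equals $\ln(5/3)-1/2>0$ at $1/6$. So \eqref{eq:increment} gives $(1+4x)e^{-H_s(\eta)}\ge e^{-H_s(\eta-\delta_z)}$, and
\[
-\partial_se^{-H_s(\eta)}=\sum_{z\in\eta}\bar v_N(1+4x)f(z)e^{-H_s(\eta)}
\ge\sum_{z\in\eta}v_N\one\{6\lambda v_N\le1\}f(z)e^{-H_s(\eta-\delta_z)}.
\]
Let $\beta(g)=\Pr_g(6\lambda v_{N+1}>1)$. By \eqref{eq:gnz} and $H_s\ge0$,
\[
-\Phi'(s)\ge\mu(f)\,\E_g\big[\one\{6\lambda v_{N+1}\le1\}e^{-H_s}\big]\ge\mu(f)\big(\Phi(s)-\beta(g)\big).
\]
Thus $e^{s\mu(f)}(\Phi(s)-\beta(g))$ is nonincreasing. It follows that
\[
e^{\lambda\mu(f)}\Phi(\lambda)\le1+\beta(g)\big(e^{\lambda\mu(f)}-1\big)\le1+\beta(g)\big(e^{\lambda\mu(1)}-1\big)=:B(g),
\]
which is \eqref{eq:cell2}.

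\paragraph{Step 5: The mean of $B$.}
Put $q=6e\lambda$, so that $q+\lambda\le18\lambda$. By \eqref{eq:gamma},
\[
\E\beta(G)=\Pr\big(G<6\lambda(a+N)\big)\le q^a\,\E q^N.
\]
Since $N$ is Poisson, $e^{\lambda\mu(1)}\E q^N=\E(q+\lambda)^N$. Hence
\[
\E B(G)\le1+q^a\,\E\big[(q+\lambda)^N-q^N\big]\le1+\lambda\,\E\big[N(q+\lambda)^{a+N-1}\big]\le e^{\lambda\E y}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:conditional} (Conditional PAC-Bayes Inequality)}
First replace $S$ by a Poisson process of intensity $n\cD$. Define $G$ and the statistics \eqref{eq:stats} from its points, keeping the normalization $1/n$ and the kernel $\nu$. Let $\bar Y$ be the mean of $Y_\lambda$ in this model. Define
\begin{align*}
\Xi_1&=\int\exp\big\{\lambda n\big(\tR_\lambda(\theta,G)-\lambda\tV_\lambda(\theta,G)-R(\theta)\big)\big\}\,\nu_G(d\theta),\\
\Xi_2&=\int\exp\big\{\lambda n\big(R(\theta)-\tR_\lambda(\theta,G)-2\lambda\tV_\lambda(\theta,G)\big)-\lambda\bar Y\big\}\,\nu_G(d\theta),\\
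\Xi_3&=\exp\{\bar Y/2-Y_\lambda\}.
\end{align*}
The pairs consisting of the process in $A_k$ and the variable $G_k$ are independent across $k$. Condition on $G$, fix $\theta$, and multiply the inequalities of Lemma~\ref{lem:cell} over the cells, with $f=\ell(\theta,\cdot)$. Integration against $\nu_G$ gives
\[
\E[\Xi_1\mid G]\le1,\qquad \E[\Xi_2\mid G]\le e^{-\lambda\bar Y}\prod_kB_k(G_k).
\]
By independence, $\E\Xi_1\le1$ and $\E\Xi_2\le1$. The summands $y_k$ of $Y_\lambda$ are independent and lie in $[0,1]$, because $j2^{1-j}\le1$ for all integers $j\ge0$. Thus $\E e^{-y_k}\le1-(1-e^{-1})\E y_k\le e^{-\E y_k/2}$, and $\E\Xi_3\le1$.

The process has exactly $n$ points with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Conditioning on this event gives the original model. Each $\Xi_j$ is nonnegative, so in the original model $\E\Xi_j\le e\sqrt n$.

For (i), Markov's inequality and $3e\le9$ show that, with probability at least $1-\delta$, we have $\E[\Xi_j\mid S]\le e^\Lambda$ for $j=1,2,3$. The third bound says that $\bar Y\le2(Y_\lambda+\Lambda)$. For the other two, use the change-of-measure inequality
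\[
\E_Q\varphi\le\KL(Q\|Q')+\ln\E_{Q'}e^{\varphi},
\]
valid for bounded $\varphi$. Take $Q$ and $Q'$ to be the laws of $(G,\theta)$ given $S$ under $\rho$ and $\nu$. They have the same $G$-marginal, so $\KL(Q\|Q')=\KL(\rho\|\nu)$. We obtain, for all $\rho$,
\begin{align*}
\tR_\lambda(\rho)-R(\rho)&\le\lambda\tV_\lambda(\rho)+\frac{\KL(\rho\|\nu)+\Lambda}{\lambda n},\\
R(\rho)-\tR_\lambda(\rho)&\le2\lambda\tV_\lambda(\rho)+\frac{\KL(\rho\|\nu)+\Lambda}{\lambda n}+\frac{\bar Y}{n}.
\end{align*}
This proves (i). For (ii), apply Markov's inequality to the $\Xi_j$ themselves, and change measure from $\nu_G$ to $\rho_G$.\qed

\subsection{Proof of Proposition~\ref{prop:compare} (Comparison of Complexities)}
The first claim follows from $j2^{1-j}\le1$. For the second, let
\[
\phi(t)=\sum_k\ln\Gamma(a_k+tn_k)-\ln\Gamma(\alpha+tn).
\]
This is the log-partition function of the Dirichlet family along a line. It is convex, and
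\[
\KLP=\phi(0)-\phi(1)+\phi'(1)=\int_0^1t\,\phi''(t)\,dt.
\]
The trigamma function satisfies $\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1x+\frac1{x^2}$ for $x>0$. Also, $\sum_kn_k^2/(a_k+tn_k)\ge n^2/(\alpha+tn)$ by Cauchy--Schwarz. With $Z=\sum_k(n_k/(a_k+n_k))^2$, these facts give, for $0<t\le1$,
\[
\phi''(t)=\sum_kn_k^2\psi'(a_k+tn_k)-n^2\psi'(\alpha+tn)\ge\frac Z2-\frac1{t^2}.
\]
Use this on $[1/2,1]$, and $\phi''\ge0$ on $[0,1/2]$, to get $\KLP\ge\frac3{16}Z-\ln2$. Finally, $\max_{x>0}x^22^{1-x}=8/(e\ln2)^2<7/3$ and $n_k\le n_k^2$. Hence
\[
K_S\le\tfrac73Z\le\tfrac{112}{9}(\KLP+\ln2)\le13(\KLP+1),
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:main} (Reweighted DP Certificate)}
The grid has at most $2\sqrt n$ points. Apply Theorem~\ref{thm:conditional}(i) at each, with failure probability $\delta/(2\sqrt n)$, and work on the intersection of the resulting events. Take $\rho=\rho^{\cA}$ and drop it from the notation. Then $R=R(\pi_n)$ and $\KL(\rho\|\nu)=\KLres$. Thus $R\le U\le R+2\Delta_\lambda$ for each grid point $\lambda$.

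Pointwise, $\lambda\bar u_i^2\le6\lambda\bar u_i+\frac16u_i\one\{u_i>6\}$. For $z_i\in A_k$ and $b=a_k+n_k-1$, \eqref{eq:gamma} and \eqref{eq:tilt} give
\[
\E[u_i\one\{u_i>6\}\mid S]=\Pr(X_b<b/6)\le2^{-b}.
\]
So $2\lambda\tV_\lambda\le12\lambda\tR_\lambda+K_S/(3n)$. Using $\tR_\lambda\le R+\Delta_\lambda$, $12\lambda\le1/3$ and $Y_\lambda\le K_S$, we find
\[
\Delta_\lambda\le12\lambda R+\frac{\Delta_\lambda}{3}+\frac c\lambda+2c+\frac{7K_S}{3n}.
\]
With $t=36\lambda$, this rearranges to
\[
2\Delta_\lambda\le tR+\frac{108c}{t}+6c+\frac{7K_S}{n}.
\]
If $R\le108c$, take $t=1$ and use $R\le\sqrt{108Rc}$. Otherwise $t^*=\sqrt{108c/R}$ lies in $[2/n,1)$, because $c\ge1/n$. Some grid value $t$ then lies in $[t^*,2t^*]$, and for it
\[
tR+108c/t\le\tfrac52\sqrt{108Rc}\le26\sqrt{Rc}.
\]
Both cases give \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax} (Minimax Slack)}
Write $M=\min(K,n)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

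\paragraph{Part (i).}
Use Theorem~\ref{thm:conditional}(ii) with both kernels equal to the point mass at the output, and set $U=\min\{1,\tR_\lambda+\Delta_\lambda\}$. This is a single-draw certificate, and $\E(U-R(\theta))_+\le2\E\Delta_\lambda+\delta$. Our assumptions give $\delta\le1/n$ and $\Lambda\le4L$. For $z_i\in A_k$ and $b=a_k+n_k-1$, \eqref{eq:gamma} and \eqref{eq:tilt} yield
\[
\E[\bar u_i^2\mid S]\le\E[u_i\bar u_i\mid S]=\int_0^{1/(6\lambda)}\Pr(X_b<b/t)\,dt\le6+2^{1-n_k}I,
\qquad I=\int_6^{1/(6\lambda)}(e/t)^a\,dt.
\]
Since $\sum_kn_k2^{1-n_k}\le M$, we have $\E\tV_\lambda\le6+MI/n$ and $Y_\lambda\le M(18\lambda)^a$. Therefore
\[
\E\Delta_\lambda\lesssim\lambda+\frac{L}{\lambda n}+\frac Mn\big(\lambda I+(18\lambda)^a\big).
\]
The stated bounds follow from these choices:
\begin{itemize}
\item If $a<1$, then $\lambda I\le e\lambda^a/(1-a)$. Take $36\lambda=\min\{\sqrt{L/n},(L/M)^{1/(1+a)}\}$.
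\item If $a>1$, then $I\le e/(a-1)$ and $(18\lambda)^a\le18\lambda$. Take $36\lambda=\sqrt{L/n}$.
\item If $a=1$, then $I\le e\ln(1/\lambda)$. Take $36\lambda=\sqrt{L/(n\ln n)}$.
\end{itemize}

\paragraph{Part (ii), first term.}
Use the constant algorithm with output $\{1\}$. Let $\cD_0$ and $\cD_1$ be supported on $\{1,2\}$, with risks $1/2$ and $1/2+\epsilon$, where $\epsilon=\frac14\sqrt{L/n}$. The divergence between the two laws of $(S,G)$ is $-\frac n2\ln(1-4\epsilon^2)\le L/6$. The event $E=\{U<1/2+\epsilon\}$ has probability at most $\delta$ under $\cD_1$. Data processing and $\kl(p\|q)\ge p\ln(1/q)-\ln2$ give
\[
\Pr\nolimits_0(E)\le\frac16+\frac{\ln2}{L}\le\frac23.
\]
The slack is thus at least $\epsilon/3$.

\paragraph{Part (ii), second term.}
Let $M_0$ be a large absolute constant. If $a\ge1$ or $M\le M_0L$, the second term of $r_a$ is at most $M_0\sqrt{L/n}$, and we are done. Assume then that $a<1$ and $M>M_0L$. Set
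\[
m=\Big\lfloor\frac{M-1}{2}\Big\rfloor,\qquad p=\frac1{40n},\qquad t=\Big(\frac{L}{4m}\Big)^{1/(1+a)}\le1,\qquad s=\Big\lfloor\frac{mt^a}{32}\Big\rfloor .
\]
Note that $mt^a\ge\sqrt m/2$ is large.

Let $H$ be a uniformly random $m$-subset of $[2m]$. Let $\cD_H$ put mass $p$ on each element of $H$, and the remaining mass on $2m+1$. Let $O\subseteq H$ be the set of occupied cells in $[2m]$, and let
\[
C=\{k\le2m:(\alpha+n)W_k\le t\}.
\]
We claim that the event
\[
E=\big\{|C\cap O|\le L/2,\quad|(C\cap H)\setminus O|\ge2s,\quad|C\setminus H|\ge s\big\}
\]
has probability at least $7/8$. There are three estimates.
\begin{enumerate}
\item By Chebyshev's inequality, $\sum_kG_k$ is within a factor two of $\alpha+n$, except with probability $4/n$. In that case, for $k\le2m$, $G_k\le t/2$ implies $k\in C$, and $k\in C$ implies $G_k\le2t$.
\item We have $\E|O|\le m/40$. An occupied cell has $G_k\le2t$ with conditional probability at most $\Pr(X_{1+a}\le2t)\le4t^{1+a}$. The expected number of such cells in $O$ is thus at most $L/40$. Except with probability $1/10$, their number is at most $L/2$ and also $|O|\le m/2$.
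\item If $|O|\le m/2$, each of $H\setminus O$ and $[2m]\setminus H$ contains at least $m/2$ empty cells. Given $(H,S)$, these have $G_k\le t/2$ independently, with probability at least $e^{-t/2}(t/2)^a/\Gamma(1+a)\ge t^a/4$. By Chebyshev's inequality, both sets contain at least $mt^a/16\ge2s$ such cells, except with probability $64/(mt^a)$.
\end{enumerate}
For large $M_0$ the exceptional probabilities sum to at most $1/8$, which proves the claim.

Let $\sigma$ be an independent uniform ordering of $[2m]$. For each fixed $(H,\sigma)$ define two histogram algorithms. The first outputs the set $F^+$ of the first $s$ elements of $C\cap H$. The second outputs the set $F^-$ of the first $s$ elements of $C\setminus H$. Each outputs the empty set if too few elements are available. On $E$ we have $R(F^+)=sp$, while $R(F^-)=0$ always.

Given $(S,G)$, the set $H$ is uniform among the $m$-subsets containing $O$. The conditional law of $(H,\sigma)$ and the event $E$ are therefore invariant under permutations of $C\setminus O$. Consequently $F^-$, conditioned also on $E$, is a uniform $s$-subset of $C\setminus O$. The same is true of $F^+$ conditioned on $E$ and $F^+\cap O=\emptyset$.

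Let $\varphi(S,G)$ be the fraction of the $s$-subsets $F$ of $C\setminus O$ with $U(S,G,F)<sp$, taken to be zero if there are no such subsets. Given $(H,S,G)$ in $E$, put $x=|C\cap O|$ and $y=|(C\cap H)\setminus O|$. The conditional probability that $F^+$ avoids $O$ is
\[
\prod_{j=0}^{s-1}\frac{y-j}{y-j+x}\ge(1+x/s)^{-s}\ge e^{-L/2}.
\]
Validity of $U$ for the first algorithm, averaged over $(H,\sigma)$, now gives
\[
\delta\ge\E\big[\one_E\one\{F^+\cap O=\emptyset\}\varphi\big]\ge e^{-L/2}\,\E[\one_E\varphi]=e^{-L/2}\Pr\big(E,\ U(S,G,F^-)<sp\big).
\]
Hence $U(S,G,F^-)\ge sp$ with probability at least $7/8-\sqrt\delta\ge3/8$. For some fixed $(H,\sigma)$, the second algorithm therefore has
\[
\E(U-R(F^-))_+\ge\tfrac38sp\gtrsim L^{a/(1+a)}M^{1/(1+a)}/n.
\]
Together with the first term, this proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:known} (Necessity of the Linear Term)}
We may assume $m\ge1$, and so $a<1$. Name $2m$ of the cells $(j,b)$, with $j\in[m]$ and $b\in\mathbb F_2$. For $h\in\mathbb F_2^m$, let $\cD_h$ put mass $p=1/(40n)$ on each $(j,h_j)$, and the remaining mass on one further cell. Let $J$ be the set of observed indices $j$. The sample is determined by its sequence of indices, whose law does not depend on $h$, together with $h|_J$. By Markov's inequality, $\Pr(|J|>m/2)\le1/20$.

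For a matrix $V\in\mathbb F_2^{m\times m}$, call $J$ \emph{good} if $|J|\le m/2$ and the submatrix with rows $J$ and the first $|J|$ columns is invertible. The empty set is good. A uniform square matrix over $\mathbb F_2$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>0.288$. So we can fix $V$ with $\Pr(J\text{ is good})\ge1/4$. Let $\mathcal C_d$ be the span of its first $d$ columns. Each labeling of a good $J$ has a unique extension $\hat h\in\mathcal C_{|J|}$.

The algorithm declares one of the $2m$ cells occupied when $(\alpha+n)W_k>n^{-2}$. If the declared cells form a labeling of a good set $J$, it outputs $\{(j,\hat h_j):j\notin J\}$. Otherwise it outputs the empty set.

We bound the chance of a wrong declaration, given $S$. As before, $\sum_kG_k$ is within a factor two of $\alpha+n$, except with probability $4/n$. An occupied cell has $G_k\le2n^{-2}$ with probability at most $2n^{-2}$. For an empty cell and $t=1/(2n^2)$,
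\[
\Pr(X_a>t)\le1-t^ae^{-t}\le a\ln(1/t)+t\le3a\ln n+n^{-2}.
\]
The probability of any wrong declaration is thus at most $4/n+4m/n^2+6ma\ln n\le1/16$.

Suppose first that $h$ is uniform on $\mathcal C_d$. When $J$ is good and $|J|=d$, we have $\hat h=h$, and so $R(\pi_n)\ge w_d:=\frac{15}{16}p(m-d)$. Validity of $U$ implies
\[
\Pr\big(J\text{ is good},\ |J|=d,\ U(S)<w_d\big)\le\delta.
\]
For each good $J$ of size $d$, the restriction $h|_J$ is uniform. The displayed probability is therefore unchanged if $h$ is instead uniform on $\mathbb F_2^m$. Adopt that law for $h$, and sum over the at most $m$ values of $d\le m/2$. With probability at least $1/4-m\delta\ge3/16$, the set $J$ is good and $U(S)\ge w_{|J|}$.

Given such a sample, the unobserved labels are uniform. Hence $\E[R(\pi_n)\mid S]\le p(m-|J|)/2+pm/16$. By Jensen's inequality,
\[
\E\big[(U(S)-R(\pi_n))_+\mid S\big]\ge\tfrac7{16}p(m-|J|)-\tfrac1{16}pm\ge\tfrac5{32}pm.
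\]
Averaging over $S$ and fixing a suitable $h$ completes the proof.\qed

\subsection{Calculations for Section~\ref{sec:numbers}}\label{app:numeric}
By \eqref{eq:tilt}, $\E[u_i^2\mid S]=b/(b-1)$ when $b=a_k+n_k-1>1$. A cell with $n_k\ge3$ therefore contributes at most $2\lambda(n_k+3)$ to $2\lambda n\tV_\lambda$. A cell with $n_k\le2$ contributes at most $2/3$, since $\lambda\bar u_i^2\le u_i/6$ and $\E[u_i\mid S]=1$. Thus $2\lambda\tV_\lambda\le2\lambda+2K/(3n)$. Combining this with $Y_\lambda\le K$ gives \eqref{eq:numeric}.

If every occupied cell has $n_k\ge5$, then $\tV_\lambda\le4/3$ and $Y_\lambda\le n(18\lambda)^4$. Consequently
\[
\Delta_\lambda\le\frac{8\lambda}{3}+\frac{\Lambda}{\lambda n}+2(18\lambda)^4+\frac{2\Lambda}{n}.
\]
For $n=60{,}000$ and $\delta=0.05$ we have $\Lambda<10.7$. The right side is then below $0.045$ at $\lambda=1/125$, and the right side of \eqref{eq:numeric} is below $0.05$ at $K=256$.

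\end{document}
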